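# The Price of Path Diversity: Sharp Bounds on Quality Competition Among Internet Service Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-path routing is meant to make Internet service providers (ISPs) compete on quality. Its effect is hard to predict, because an ISP makes one investment for all markets it serves, shares its paths with other selfish ISPs, and may lie on several rival paths at once. Scherrer, Tabaeiaghdaei and Perrig modeled this setting and found that competition can lower quality. They solved special markets with disjoint paths and studied large networks by simulation.

We bound the effect of competition for every topology and any number of markets. We assume that per-unit margins do not depend on quality, that costs are convex and separable, and that path valuations are concave and supermodular (for example, affine). A single inequality characterizes how the markets' total valuations can change when paths are added to a single-path routing. It implies that unserved demand grows by a factor of at most $C\approx1.1628$, and this constant is optimal. The gains, in contrast, can be arbitrarily large. Suppose that valuations and costs are linear, attributes are uncapped, and the paths of every market are $Q\ge2$ disjoint alternatives. If each of the $Q$ corresponding single-path routings leaves at most a fraction $\lambda$ of every market unserved, then competition leaves at most a fraction $\frac{Q}{Q-1}\frac{\lambda^2}{1-\lambda}$ of total demand unserved. Both bounds hold in every equilibrium, and for long-run averages of gradient dynamics whether or not these converge.

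## 1 Introduction

Under BGP, the traffic between two networks normally follows one path. Multi-path architectures offer the sender several, and part of their appeal is economic: an ISP that can be bypassed has a reason to invest in bandwidth, security or clean energy.

Scherrer, Tabaeiaghdaei and Perrig [1] turned this argument into a game, in which ISPs buy quality attributes and senders choose paths in proportion to their valuations. They derived equilibria for markets with disjoint paths in which either all ISPs are identical or at most two paths exist. Even there, competition can raise quality (their Theorems 5 and 12) or lower it (their Theorem 13). Their simulation of 2000 autonomous systems suggests that the gains prevail.

This leaves the central questions open for networks like the Internet, where paths overlap and markets are coupled through shared ISPs. How much harm can path diversity do? When must it help? Would cooperation along a single path do as well? And what does competition cost the ISPs?

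**Theoretical analysis.** We answer these questions without computing equilibria. We measure quality by the *unserved demand*, the traffic for which the sender rejects all available paths. As in the heterogeneous analysis of [1], margins do not depend on quality. Costs are convex and separable, and valuations are concave and supermodular. Our contributions are as follows.

- **Exact limits on harm.** We characterize all changes in the markets' total valuations that adding paths to a single-path routing can cause (Theorem 1). Unserved demand grows by a factor of at most $C\approx1.1628$, which is tight, and by at most 8% of total demand (Theorem 2).
- **Guaranteed gains.** With linear valuations, linear costs and uncapped attributes, disjoint alternatives essentially square the loss rate (Theorem 3). If monopoly losses are small, selfish competition then serves more demand than fully cooperative monopolies do on average (Theorem 4).
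- **Efficiency and profits.** In user surplus net of normalized cost, every equilibrium matches a central planner who must do without the contributions of one path's ISPs in each market (Theorem 5). With equal margins, total investment stays below the revenue that a single hop could earn from all demand (Theorem 6).
- **Scope.** The main bounds extend to gradient dynamics and correlated equilibria (Theorem 7). No constant bounds the harm if the baseline is already competitive, or if quality may consume the whole margin (Theorem 8).

## 2 Model and First Insights

We use the model of [1], with more general valuations and investment costs.

**Network and markets.** A network has finite sets $N$ of ISPs, $K$ of attributes and $M$ of markets (origin-destination pairs). Market $m$ has a demand limit $d_m>0$ and a finite, non-empty set $R_m$ of paths. We write $d=\sum_m d_m$. A path is a non-empty set of ISPs, and paths may overlap arbitrarily within and across markets.

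**Attributes.** ISP $n$ chooses each attribute $a_{nk}$ from a closed interval in $[0,\infty)$, which may be unbounded. The choice applies to all markets. The matrix $\mathbf A$ collects all choices, and $\underline{\mathbf A}$ collects the lower endpoints. An ISP whose intervals are single points is called *passive*. The operations $\wedge$, $\vee$ and $(\cdot)^+$ are the entrywise minimum, maximum and positive part.

**Path valuations.** Each path $r$ of each market has its own valuation $v_r(\mathbf A)\ge0$, which depends only on the ISPs in $r$. We assume that $v_r$ is continuously differentiable, non-decreasing, concave and supermodular. The last condition means $v_r(\mathbf A\vee\mathbf B)+v_r(\mathbf A\wedge\mathbf B)\ge v_r(\mathbf A)+v_r(\mathbf B)$. This class contains the affine valuations of [1],
$$v_r(\mathbf A)=\alpha_{r0}+\sum_{n\in r}\sum_k\alpha_{rnk}a_{nk},$$
where we allow any non-negative coefficients. For attributes bounded away from zero, it also contains bottleneck-like valuations such as $(\sum_{n\in r}1/a_{nk})^{-1}$.

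**Demand.** The *total valuation* of market $m$ is $S_m=1+\sum_{r\in R_m}v_r$. Path $r\in R_m$ is selected with probability $p_r=v_r/S_m$. With probability $1/S_m$, no path is selected. ISP $n$ has the market share $p_{mn}=\sum_{r\in R_m,\,r\ni n}p_r$ and carries the demand $D_n=\sum_m d_mp_{mn}$. The unserved demand and the *loss rate* are
$$L(\mathbf A)=\sum_m\frac{d_m}{S_m(\mathbf A)},\qquad \ell(\mathbf A)=\frac{L(\mathbf A)}{d}.$$

**Profit.** ISP $n$ earns $\pi_n=\rho_nD_n-\Gamma_n$, where $\rho_n>0$ is its margin and $\Gamma_n=\sum_k\Gamma_{nk}(a_{nk})$. Each $\Gamma_{nk}$ is non-negative, non-decreasing, convex and continuously differentiable. In the notation of [1], our margin is $\rho_n-\phi_{n0}$, and we set $\phi_{nk}=0$ until §3.6. In particular, prices are fixed. We write $c=\sum_n\Gamma_n/\rho_n$ for the normalized total cost.

**Nash equilibrium.** The product $(1-p_{mn})S_m=1+\sum_{r\in R_m,\,r\not\ni n}v_r$ does not depend on the attributes of ISP $n$. Hence $\pi_n$ is concave in these attributes, and
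$$G_{nk}:=\frac{\partial D_n}{\partial a_{nk}}=\sum_m d_m\,\frac{1-p_{mn}}{S_m}\,\frac{\partial S_m}{\partial a_{nk}}.\tag{1}$$
Let $F=G-\nabla c$, so that $F_{nk}=\rho_n^{-1}\partial\pi_n/\partial a_{nk}$. Then $\mathbf A$ is a Nash equilibrium if and only if
$$F(\mathbf A)\cdot(\mathbf B-\mathbf A)\le0\quad\text{for all feasible }\mathbf B.\tag{2}$$
If every attribute is bounded or has unbounded cost, best responses lie in a compact box, and an equilibrium exists by Rosen's theorem on concave games [2]. We do not assume uniqueness.

**Single-path routings.** A *routing* retains one path $r_m\in R_m$ in each market and leaves all else unchanged. It is the monopoly baseline used in the simulation of [1]. A superscript marks the quantities of a routing, as in $S^0_m=1+v_{r_m}$, $L^0$, $\ell^0$, $G^0$ and $F^0$.

**First insight.** The factor $(1-p_{mn})/S_m$ in (1) lies between $1/S_m^2$ and $1/S_m$. It equals the lower value if ISP $n$ cannot be bypassed, and approaches the upper value as the ISP's share vanishes. So at a given total valuation, a monopoly offers the weakest incentive to invest. Competition can still do harm. If one market improves, the ISPs in it may cut investments on which other markets depended.

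## 3 Theoretical Analysis

### 3.1 Harm from Competition

The spillover just described obeys one constraint, and no other. For $S,S'\ge1$, define
$$g(S,S')=\Big(\frac1{S'^2}-\frac1{S^2}\Big)\cdot\begin{cases}S-S'&\text{if }S'\le S,\\ S-1&\text{if }S'>S.\end{cases}$$

**Theorem 1. Attainable Effects of Competition.** *Let $d_m>0$ and $S_m,S'_m\ge1$ be given for all $m\in M$. The following are equivalent.*

1. *Some network with demand limits $d_m$ has an equilibrium with total valuations $S'_m$, and one of its routings has an equilibrium with total valuations $S_m$.*
2. *The numbers satisfy*
$$\sum_m d_m\,g(S_m,S'_m)\le0.\tag{3}$$

*The network in the first statement can be chosen with affine valuations and linear costs.*

Appendix A contains the proof. A market that loses contributes a positive term to (3), so another market must strictly gain. Moreover, a winner can offset only a limited amount, because $d_mg(S_m,S'_m)\ge-d_m/S_m$. What it offsets is at most the demand it previously left unserved.

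Theorem 1 reduces worst-case questions about total valuations to an optimization problem in which the topology no longer appears. To state the solution for unserved demand, let $t_*\approx1.34558$ be the root of $4t^5-t^4-4t^3-2t^2-1$ in $(1.345,1.346)$, and set
$$s_*=t_*-\frac12-\frac1{2t_*^2}\approx0.56943,\qquad C=\frac{1+s_*^2}{2s_*}\approx1.1628.$$

**Theorem 2. Price of Path Diversity.** *Let $\mathbf A$ be an equilibrium of any network, and let $\mathbf B$ be an equilibrium of any of its routings. Then*
$$\ell(\mathbf A)\le\min\{\,C\,\ell^0(\mathbf B),\ \ell^0(\mathbf B)+0.08\,\}.\tag{4}$$
*The constant $C$ is optimal. It remains optimal for affine valuations, linear costs, three markets, unique equilibria, and a single added path that is disjoint from its rival. The constant $0.08$ cannot be replaced by $0.079$.*

Appendix B contains the proof. The bound holds however many paths are added and however they overlap. The choice of metric matters here. In the construction for Theorem 1, the only strategic ISP stops investing altogether, so the attribute prevalence studied in [1] admits no such guarantee.

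### 3.2 Gains from Competition

A gain can be guaranteed if the paths are true alternatives. In this subsection, attributes range over $[0,\infty)$, valuations are affine, and $\Gamma_{nk}(a)=\gamma_{nk}a^q$ with $\gamma_{nk}>0$ and a common exponent $q\ge1$. The basic model of [1] has $q=1$. Its variant with square-root valuations and quadratic costs becomes $q=4$ when $\sqrt{a_{nk}}$ is taken as the attribute.

Fix $Q\ge2$ distinct paths $r^1_m,\dots,r^Q_m$ in each market. They define $Q$ routings. Let $\mathbf B^j$ be an equilibrium of routing $j$, with loss rate $\ell^j$, and let
$$x_m=\min_j\big(v_{r^j_m}(\mathbf B^j)-\alpha_{r^j_m0}\big).$$
Thus $x_m$ is the least valuation that any of these monopolies creates in market $m$ by investing.

**Theorem 3. Loss Reduction under Competition.** *In this setting, suppose that for some $H<Q$, every path in every $R_m$ intersects at most $H$ of the paths $r^1_m,\dots,r^Q_m$. Then every equilibrium $\mathbf A$ satisfies*
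$$\frac1d\sum_m\frac{d_mx_m}{S_m(\mathbf A)}\le\frac{(1-1/Q)^{1-1/q}}{Q-H}\Big(\sum_{j=1}^Q\ell^j\Big)^{1/q}.\tag{5}$$
*In particular, let $q=1$, let the base valuations $\alpha_{r0}$ be zero, and let each $\mathbf B^j$ leave at most a fraction $\lambda<1$ of every market unserved. Then*
$$\ell(\mathbf A)\le\frac{Q}{Q-H}\cdot\frac{\lambda^2}{1-\lambda}.\tag{6}$$
*For $H=1$ and every $Q$, bound (6) is asymptotically tight as $\lambda\to0$.*

Appendix C contains the proof. If $R_m$ consists of $Q$ disjoint paths, then $H=1$. Under the conditions of (6), two disjoint paths therefore turn a monopoly loss of 10% into at most 2.3%. The ISPs may be arbitrarily heterogeneous and may take part in any number of markets.

### 3.3 Competition versus Coordination

ISPs on a common path free-ride on each other, and [1] calls for mechanisms that make them cooperate. We can bound what cooperation would achieve. Call $\mathbf B^\circ$ a *cooperative outcome* of a routing if it maximizes the sum of all profits. This is the optimum on which the bargaining benchmark of [1] is based.

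**Theorem 4. Competition Outperforms Cooperation.** *Let $\mathbf B$ be an equilibrium and $\mathbf B^\circ$ a cooperative outcome of a routing. Suppose that $\sum_{n'\in r_m}\rho_{n'}\le\mu\rho_n$ for all $m$ and all $n\in r_m$. Then*
$$\ell^0(\mathbf B)\le(1+\sqrt\mu)\,\ell^0(\mathbf B^\circ).$$
*Consequently, consider the setting of Theorem 3 with $q=1$, and let $\mu$ be valid for all $Q$ routings. If $x_m\ge Q(1+\sqrt\mu)/(Q-H)$ for all $m$, then the loss rate of every competitive equilibrium is at most the average loss rate of cooperative outcomes of the $Q$ routings.*

Appendix D contains the proof. For equal margins and two disjoint paths of at most four ISPs per market, the condition is $x_m\ge6$.

We can also compare an equilibrium with arbitrary investment plans for the same network. In a logit model with path utilities $\log v_r$, the surplus of a sender is $\log S_m$ up to a constant. We therefore consider the net surplus
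$$\Psi(\mathbf A)=\sum_m d_m\log S_m(\mathbf A)-c(\mathbf A).$$
Let $\mathbf B^{-r}$ arise from $\mathbf B$ by resetting the ISPs in $r$ to their lowest attribute values. Define the *residual valuation* $\underline S_m(\mathbf B)=\min_{r\in R_m}S_m(\mathbf B^{-r})$.

**Theorem 5. Efficiency of Competition.** *In any network, every equilibrium $\mathbf A$ satisfies*
$$\Psi(\mathbf A)\ge\sup_{\mathbf B}\Big(\sum_m d_m\log\underline S_m(\mathbf B)-c(\mathbf B)\Big).\tag{7}$$
*Hence, if a plan $\mathbf B$ has $\underline S_m(\mathbf B)\ge(1-\eta)S_m(\mathbf B)$ for all $m$, with $\eta<1$, then $\Psi(\mathbf B)-\Psi(\mathbf A)\le d\log\frac1{1-\eta}$. This bound is tight for $\eta=1/2,1/3,\dots$*

Appendix E contains the proof. With equal margins, $c$ is proportional to actual spending. A plan that spends no more than the equilibrium can then raise the demand-weighted geometric mean of the $S_m$ by a factor of at most $1/(1-\eta)$. The right side of (7) is a concave program, so one convex optimization problem bounds all equilibria.

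### 3.4 Profits

**Theorem 6. Bounded Cost of Competition.** *Let all margins equal $\rho$, and let every market have at most $Q\ge2$ paths. In every equilibrium $\mathbf A$, total spending exceeds the spending at $\underline{\mathbf A}$ by at most $(1-1/Q)\rho d$. If every path has exactly $I$ ISPs, and $\mathbf B$ is an equilibrium of a routing, then*
$$\sum_n\pi_n(\mathbf A)-\sum_n\pi^0_n(\mathbf B)\ge\rho d\Big(I\big(\ell^0(\mathbf B)-\ell(\mathbf A)\big)-1+\frac1Q\Big).$$

Appendix F contains the proof. Newly served traffic pays every ISP on its path, whereas the spending bound does not grow with path length. This offers an explanation for the profit gains observed in [1].

For example, assume the conditions of (6), equal margins, and two disjoint five-ISP paths per market. If both routings lose exactly 20% of every market, then competition at least halves the loss, and total profit does not fall.

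### 3.5 Competition Dynamics

Our bounds do not require the ISPs to reach an equilibrium. A *gradient trajectory* is an absolutely continuous feasible curve $\mathbf A(t)$ such that, for almost all $t$,
$$\dot a_{nk}=\beta_{nk}F_{nk}(\mathbf A(t)),$$
except that $\dot a_{nk}=0$ if $a_{nk}$ is at an endpoint and $F_{nk}$ points out of the interval. The speeds $\beta_{nk}>0$ are arbitrary constants. This is a continuous-time form of better-response dynamics.

**Theorem 7. Robustness to Dynamics.** *Under their respective assumptions, the bounds (4)–(7) hold for the long-run time averages of every gradient trajectory, using $\limsup$ for upper bounds and $\liminf$ for lower bounds. They also hold in expectation in every correlated equilibrium with bounded support. If a trajectory starts at the equilibrium $\mathbf B$ of the routing, then (4) holds for the average over $[0,T]$, for every $T>0$.*

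Appendix G contains the proof. The last statement covers the entire transition from single-path to multi-path routing.

### 3.6 Limits of the Guarantees

Theorem 2 needs both its monopoly baseline and some restriction on demand-dependent cost. To include such cost as in [1], let $\pi_n=(\rho_n-\sum_k\phi_{nk}a_{nk})D_n-\Gamma_n$ with $\phi_{nk}\ge0$.

**Theorem 8. Limits of the Harm Bound.**

1. *With $\phi=0$, adding a path to a network that is not a routing can raise the equilibrium loss rate by an arbitrarily large factor, even if paths within markets are disjoint.*
2. *With unrestricted $\phi$, the same can happen when a path is added to a routing.*
3. *Let $\sum_k\phi_{nk}a_{nk}\le\varepsilon\rho_n$ for all $n$ and all feasible attributes, with $\varepsilon<1$, and let paths have at most $I$ ISPs. Then equilibria $\mathbf A$ of the network and $\mathbf B$ of a routing satisfy $\ell(\mathbf A)\le C\ell^0(\mathbf B)+\varepsilon(I+1)/(1-\varepsilon)$.*

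Appendix H contains the proof.

## 4 Related Work

**Internet competition models.** The closest work is [1], from which we take the model and the questions. To our knowledge, no earlier result bounds the effect of competition in that model for overlapping paths or general multi-market networks.

Other models let providers compete on price or capacity. Acemoglu and Ozdaglar [3] show that more price competition can reduce efficiency on congested parallel links, and they bound the efficiency loss. Chawla and Roughgarden [4] study Bertrand competition in networks and need additional assumptions when there are several sources. Schmand, Schröder and Skopalik [5] analyze bandwidth investment in series-parallel networks with one origin and one destination.

**Contests and public goods.** A market with disjoint paths is a lottery contest between groups, whose free-riding was analyzed by Baik [6]. Xu, Zenou and Zhou [7] study networks of contests among individual players. Bulow, Geanakoplos and Klemperer [8] identified harmful spillovers between oligopoly markets. Bramoullé and Kranton [9] showed that a new link can lower welfare when a public good is provided on a network. Our harm mechanism is of this kind, and Theorem 1 determines its exact extent in the present model.

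**Worst-case analysis.** Theorem 2 is analogous to the $4/3$ bound of Roughgarden and Tardos [10], which limits Braess's paradox for affine latencies. Theorems 4 and 5 follow the spirit of Bulow and Klemperer [11], who compare added competition with optimal design.

Our proofs combine a variational inequality with a scalar inequality, as do those of Correa, Schulz and Stier-Moses [12]. The extension of first-order bounds to correlated equilibria is the local smoothness method of Roughgarden and Schoppmann [13]. That gradient dynamics have no regret against the deviations we use is an instance of ideas of Ahunbay [14] and Cai et al. [15]. The step specific to our setting is to compare two different games along the one-sided direction $(\mathbf B-\mathbf A)^+$.

## 5 Conclusion

When margins do not depend on quality, the effects of path diversity are asymmetric. Relative to single-path routing, unserved demand grows by less than 16.3% on any network. In the linear model, disjoint alternatives reduce small losses quadratically. Within the assumptions of the respective theorems, this suggests three lessons for network design:

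- *Favor paths with few shared ISPs.* The guaranteed gain depends on $Q-H$, not on the number of paths alone.
- *Put competition before cooperation.* When monopoly losses are small, a second disjoint path does more for senders than joint profit maximization along a monopoly path.
- *Evaluate later additions separately.* Once a network is competitive, a further path can destroy investment incentives on which other markets rely.

Our results concern aggregates, and individual markets or ISPs may lose. We have not proved convergence of the dynamics, and we report no new simulations. Competition on price, which in [1] corresponds to a large $\phi$, remains open.

## Appendix A. Proof of Theorem 1

### A.1 Comparison of two attribute matrices

**Lemma 1.** *Fix a routing and feasible matrices $\mathbf A,\mathbf B$. Let $\mathbf Z=(\mathbf B-\mathbf A)^+$ and $\Delta_m=v_{r_m}(\mathbf B)-v_{r_m}(\mathbf A\wedge\mathbf B)$. Then:*

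- (a) $\big(S^0_m(\mathbf B)-S_m(\mathbf A)\big)^+\le\Delta_m\le S^0_m(\mathbf B)-1$;
- (b) $G(\mathbf A)\cdot\mathbf Z\ge\sum_m d_m\Delta_m/S_m(\mathbf A)^2$;
- (c) $G^0(\mathbf B)\cdot\mathbf Z\le\sum_m d_m\Delta_m/S^0_m(\mathbf B)^2$;
- (d) $\nabla c(\mathbf A)\cdot\mathbf Z\le\nabla c(\mathbf B)\cdot\mathbf Z$.

*Proof.* Write $v=v_{r_m}$. Note that $\mathbf A+\mathbf Z=\mathbf A\vee\mathbf B$ and $\mathbf B-\mathbf Z=\mathbf A\wedge\mathbf B$.

(a) This follows from $0\le v(\mathbf A\wedge\mathbf B)\le\min\{v(\mathbf B),\,S_m(\mathbf A)-1\}$.

(b) Monotonicity, concavity and supermodularity give, in this order,
$$\nabla S_m(\mathbf A)\cdot\mathbf Z\ge\nabla v(\mathbf A)\cdot\mathbf Z\ge v(\mathbf A\vee\mathbf B)-v(\mathbf A)\ge\Delta_m.$$
All terms of (1) are non-negative, and $1-p_{mn}\ge1/S_m$. The claim follows.

(c) In a routing, (1) reads $G^0=\sum_m d_m\nabla v_{r_m}/(S^0_m)^2$. Concavity gives $\nabla v(\mathbf B)\cdot\mathbf Z\le v(\mathbf B)-v(\mathbf B-\mathbf Z)=\Delta_m$.

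(d) The cost is separable and convex, and $z_{nk}>0$ implies $a_{nk}<b_{nk}$. ∎

### A.2 Necessity

Let $\mathbf B$ be an equilibrium of the routing, and let $\mathbf A$ be any feasible matrix. Condition (2) for the routing, tested against $\mathbf A\wedge\mathbf B$, gives $\nabla c(\mathbf B)\cdot\mathbf Z\le G^0(\mathbf B)\cdot\mathbf Z$. With (b)–(d), we obtain
$$F(\mathbf A)\cdot\mathbf Z\ge\sum_m d_m\Delta_m\Big(\frac1{S_m(\mathbf A)^2}-\frac1{S^0_m(\mathbf B)^2}\Big).$$
Apply the lower bound in (a) where the bracket is non-negative, and the upper bound elsewhere. This yields
$$\sum_m d_m\,g\big(S^0_m(\mathbf B),S_m(\mathbf A)\big)\le F(\mathbf A)\cdot(\mathbf B-\mathbf A)^+.\tag{A.1}$$
If $\mathbf A$ is an equilibrium, then (2), tested against $\mathbf A\vee\mathbf B$, shows that the right side is non-positive. This proves (3).

### A.3 Sufficiency

Assume (3). Put $\Delta_m=S_m-S'_m$ if $S'_m\le S_m$, and $\Delta_m=S_m-1$ otherwise. ISP 1 has margin 1, one attribute $a\ge0$, and cost $\gamma a$ with $\gamma=\sum_m d_m\Delta_m/S_m^2$. In market $m$, the routing uses the path $\{1\}$ with valuation $S_m-1-\Delta_m+\Delta_ma$. If $S'_m>S_m$, the network has a second path, which consists of ISP 1 and a passive ISP and has the constant valuation $S'_m-1$.

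In the routing, $a=1$ yields the total valuations $S_m$ and $F^0=0$. In the network, $a=0$ yields the total valuations $S'_m$. Since ISP 1 lies on all paths, at this point
$$F=\sum_m d_m\Delta_m/S_m'^2-\gamma=\sum_m d_m\,g(S_m,S'_m)\le0.$$
By (2), both choices are equilibria. ∎

## Appendix B. Proof of Theorem 2

### B.1 Multiplicative bound

Define $h(t)=t^2-1$ for $0<t\le1$, and $h(t)=(1-1/t)(t^2-1)$ for $t\ge1$. Substituting $t=S/S'$ in the definition of $g$ gives $g(S,S')\ge h(t)/S$. We claim that
$$h(t)\ge2s_*t-1-s_*^2=2s_*(t-C),$$
with equality at $t=s_*$ and $t=t_*$.

For $t\le1$, the difference of the two sides is $(t-s_*)^2$. For $t\ge1$, the function $h(t)=t^2-t-1+1/t$ is convex. Its tangent at $t_*$ has slope $2t_*-1-t_*^{-2}=2s_*$ and intercept $-1-(t_*^2-2/t_*)$. The quintic equation for $t_*$ is equivalent to $t_*^2-2/t_*=s_*^2$, so this tangent is the claimed line.

Hence $g(S,S')\ge2s_*(1/S'-C/S)$. By (A.1), every feasible $\mathbf A$ satisfies
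$$2s_*\big(L(\mathbf A)-C\,L^0(\mathbf B)\big)\le F(\mathbf A)\cdot(\mathbf B-\mathbf A)^+.\tag{B.1}$$
The right side is non-positive in equilibrium.

### B.2 Additive bound

Let $x=1/S$ and $y=1/S'$, both in $(0,1]$. We show that $y-x-1.45\,g(S,S')\le0.08$.

*Case $y\ge x$.* Let $\delta=y-x$. Since $y\le1$ and $x\le1-\delta$, we have $g=\delta^2(1/x+1/y)\ge2\delta^2+\delta^3$. The tangent of $\delta^3$ at $0.15$ gives $\delta^3\ge0.0675\,\delta-0.00675$. Therefore
$$\delta-1.45\,g\le0.902125\,\delta-2.9\,\delta^2+0.0097875\le\frac{0.902125^2}{11.6}+0.0097875<0.08.$$

*Case $y<x$.* Write $y=(1-u)x$ and $w=1.45\,(2-u)\in(1.45,2.9)$. Then $g=-(1-x)\,x\,u\,(2-u)$, and
$$y-x-1.45\,g=ux(w-1-wx)\le\frac{u(w-1)^2}{4w}=\frac{(2.9-w)(w-1)^2}{5.8\,w}.$$
This is below $0.08$, because
$$0.464\,w-(2.9-w)(w-1)^2=(w-2.13)^2(w-0.64)+0.0007\,w+0.003616>0.$$

Summing over markets and using (A.1), we obtain for every feasible $\mathbf A$
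$$L(\mathbf A)-L^0(\mathbf B)-0.08\,d\le1.45\,F(\mathbf A)\cdot(\mathbf B-\mathbf A)^+.\tag{B.2}$$
This completes the proof of (4).

For the lower bound, take two markets with $(d_m,1/S_m,1/S'_m)$ equal to $(0.7555,\,0.85,\,1)$ and $(0.2445,\,0.265,\,0.125)$. Their terms in (3) are less than $0.03700$ and less than $-0.03702$, respectively. By Theorem 1 the change is attainable, and it raises the loss rate by $0.079095$.

### B.3 Optimality of $C$

Write $t=t_*$ and $s=s_*$. Choose $\theta\in(0,1)$ with $\theta t+(1-\theta)s<C$, so that $\theta h(t)+(1-\theta)h(s)<0$. Then choose $T>1$ so large that
$$E:=\theta h(t)+(1-\theta)(1-1/T)\,h(s)\le0.$$
ISPs 1 and 2 have margin 1, attributes $a_1,a_2\ge0$, and linear costs with coefficients
$$\gamma_1=\frac{d_1(t-1)}{t^2}+\frac{d_2(T-1)}{T^2},\qquad\gamma_2=\frac{d_2(T/s-1)}{T^2}.$$
ISP 3 is passive. For a parameter $W>1$, the markets are as follows.

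| Market | Demand limit | Path in the routing | Added path |
|---|---|---|---|
| 1 | $d_1=\theta t$ | $\{1\}$, valuation $(t-1)a_1$ | none |
| 2 | $d_2=(1-\theta)T$ | $\{1,2\}$, valuation $(T-1)a_1+(T/s-1)a_2$ | none |
| 3 | $d_3=4\gamma_2(1-s^2)$ | $\{3\}$, valuation $W-1$ | $\{2\}$, valuation $Wa_2$ |

In the routing, $(a_1,a_2)=(1,0)$ gives $F^0_1=F^0_2=0$. In the network, $(a_1,a_2)=(0,1)$ gives $F_1=E\le0$ and $F_2=s^2\gamma_2+d_3/4-\gamma_2=0$. So both are equilibria.

They are also unique. Indeed, $F^0$ is the gradient of $-d_1/S_1-d_2/S_2-\gamma_1a_1-\gamma_2a_2$. This function is strictly concave, since $(a_1,a_2)\mapsto(S_1,S_2)$ is affine and injective. Adding the concave term $d_3a_2/(1+a_2)$ gives a function with gradient $F$.

The unserved demands are $L^0=1+d_3/W$ and $L=\theta t+(1-\theta)s+d_3/(2W)$. As $W\to\infty$, their ratio tends to $\theta t+(1-\theta)s$, which can be arbitrarily close to $C$. ∎

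## Appendix C. Proof of Theorem 3

Fix a feasible $\mathbf A$ and $\tau>0$. Let $\mathbf Z^j=(\tau\mathbf B^j-\mathbf A)^+$, $\kappa=1-1/Q$ and $\Lambda=\sum_j\ell^j$. We use the following fact: at most $Q$ non-negative numbers $p_j$ with sum $P\le1$ satisfy
$$\sum_jp_j(1-p_j)\le P-P^2/Q\le\kappa.\tag{C.1}$$

### C.1 Marginal demand

Fix a market $m$. Let $p_j$ be the selection probability of $r^j_m$ under $\mathbf A$. Let $P_j$ be the probability that a path is selected that intersects $r^j_m$. Then $p_j\le P_j$, and $p_{mn}\le P_j$ for all $n\in r^j_m$. The overlap assumption gives $\sum_jP_j\le H$.

Because $\mathbf Z^j\ge\tau\mathbf B^j-\mathbf A$ and valuations are affine with non-negative coefficients,
$$\nabla v_{r^j_m}\cdot\mathbf Z^j\ge\tau x_m-v_{r^j_m}(\mathbf A).$$
In $G(\mathbf A)\cdot\mathbf Z^j$, keep only the terms of (1) that come from path $r^j_m$. The discarded terms are non-negative. Market $m$ thus contributes to $\sum_jG(\mathbf A)\cdot\mathbf Z^j$ at least
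$$d_m\sum_j(1-P_j)\Big(\frac{\tau x_m}{S_m(\mathbf A)}-p_j\Big)\ge d_m\Big(\frac{\tau(Q-H)x_m}{S_m(\mathbf A)}-\kappa\Big),$$
where we used $1-P_j\le1-p_j$ and (C.1).

### C.2 Marginal cost

Let $\nu=(1-1/q)^{q-1}$, with $\nu=1$ for $q=1$. Maximizing over $a\ge0$ shows that $qa^{q-1}(b-a)^+\le\nu b^q$. Hence $\nabla c(\mathbf A)\cdot\mathbf Z^j\le\nu\tau^qc(\mathbf B^j)$.

Condition (2) for routing $j$, tested against the zero matrix, gives
$$q\,c(\mathbf B^j)=\nabla c(\mathbf B^j)\cdot\mathbf B^j\le\sum_m d_m\frac{v_{r^j_m}(\mathbf B^j)}{(1+v_{r^j_m}(\mathbf B^j))^2}\le d\,\ell^j.$$

### C.3 Conclusion

Combining both parts and dividing by $\tau d$, we obtain for every feasible $\mathbf A$
$$\frac{Q-H}{d}\sum_m\frac{d_mx_m}{S_m(\mathbf A)}\le\frac\kappa\tau+\frac{\nu\tau^{q-1}\Lambda}{q}+\frac1{\tau d}\sum_jF(\mathbf A)\cdot\mathbf Z^j.\tag{C.2}$$
In equilibrium, the last term is non-positive by (2). For $q>1$, the choice $\tau=\frac q{q-1}(\kappa/\Lambda)^{1/q}$ makes the first two terms sum to $\kappa^{1-1/q}\Lambda^{1/q}$. For $q=1$, let $\tau\to\infty$. This proves (5). Under the conditions of (6), we have $x_m\ge1/\lambda-1$ and $\Lambda\le Q\lambda$, which proves (6).

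For tightness, take one market with $d=\lambda^{-2}$ and $Q$ disjoint one-ISP paths. Each ISP has margin 1, valuation $a_n$ and cost $a_n$. Every routing has an equilibrium with $S=1/\lambda$. The network has a symmetric equilibrium whose total valuation $S>1$ solves $S=d\,(\kappa+1/(QS))$. Hence $\ell=1/S\sim\lambda^2/\kappa$ as $\lambda\to0$. ∎

## Appendix D. Proof of Theorem 4

Write $S_m=S^0_m(\mathbf B)$, $S^\circ_m=S^0_m(\mathbf B^\circ)$ and $\mathbf Z=(\mathbf B^\circ-\mathbf B)^+$. The total profit in the routing is
$$\sum_m d_m\Big(\sum_{n\in r_m}\rho_n\Big)\Big(1-\frac1{S^0_m}\Big)-\sum_n\Gamma_n.$$
If $z_{nk}>0$, then $b^\circ_{nk}$ can be lowered, so the derivative of total profit in this coordinate is non-negative at $\mathbf B^\circ$. Only markets with $n\in r_m$ contribute to this derivative. Dividing by $\rho_n$, multiplying by $z_{nk}$ and summing gives
$$\nabla c(\mathbf B^\circ)\cdot\mathbf Z\le\mu\,G^0(\mathbf B^\circ)\cdot\mathbf Z.$$
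Since $\mathbf B$ is an equilibrium, we also have $G^0(\mathbf B)\cdot\mathbf Z\le\nabla c(\mathbf B)\cdot\mathbf Z$.

Apply Lemma 1 to the network that consists of the routing alone, with $(\mathbf B,\mathbf B^\circ)$ in place of $(\mathbf A,\mathbf B)$. It yields
$$\sum_m d_m\frac{S^\circ_m-S_m}{S_m^2}\le\sum_m\frac{d_m\Delta_m}{S_m^2}\le\mu\sum_m\frac{d_m\Delta_m}{(S^\circ_m)^2}\le\mu\sum_m\frac{d_m}{S^\circ_m}.$$
Let $t_m=S^\circ_m/S_m$, and average with weights proportional to $d_m/S^\circ_m$. The display says that the mean of $t_m^2-t_m$ is at most $\mu$. The mean of $t_m$ is $\bar t=\ell^0(\mathbf B)/\ell^0(\mathbf B^\circ)$. Jensen's inequality gives $\bar t^2-\bar t\le\mu$, and so $\bar t\le1+\sqrt\mu$.

For the second statement, (5) with $q=1$ and the assumption on $x_m$ give $\ell(\mathbf A)\le\sum_j\ell^j/(Q(1+\sqrt\mu))$. Now apply the first statement to each routing. ∎

## Appendix E. Proof of Theorem 5

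### E.1 The bound

Fix feasible $\mathbf A,\mathbf B$ and a market $m$. Let $\sigma_n=\sum_k(b_{nk}-a_{nk})\,\partial S_m(\mathbf A)/\partial a_{nk}$. Treat the rejection of all paths as an empty path with probability $p_\emptyset=1/S_m(\mathbf A)$. Then
$$\sum_n(1-p_{mn})\,\sigma_n=\sum_{r\in R_m\cup\{\emptyset\}}p_r\sum_{n\notin r}\sigma_n.$$
Let $\mathbf A^r$ agree with $\mathbf A$ on the ISPs in $r$ and with $\mathbf B$ elsewhere. Concavity and monotonicity give
$$\sum_{n\notin r}\sigma_n\ge S_m(\mathbf A^r)-S_m(\mathbf A)\ge\underline S_m(\mathbf B)-S_m(\mathbf A).$$
By (1), market $m$ therefore contributes at least $d_m\big(\underline S_m(\mathbf B)/S_m(\mathbf A)-1\big)$ to $G(\mathbf A)\cdot(\mathbf B-\mathbf A)$. Using $y-1\ge\log y$ and the convexity of $c$, we obtain
$$\sum_m d_m\log\underline S_m(\mathbf B)-c(\mathbf B)-\Psi(\mathbf A)\le F(\mathbf A)\cdot(\mathbf B-\mathbf A).\tag{E.1}$$
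Condition (2) now gives (7), and the bound in terms of $\eta$ follows directly.

### E.2 Tightness

Take one market with $Q\ge2$ hub ISPs, each with $J$ spoke ISPs of its own. Each hub-spoke pair forms a path with valuation $a_{\rm hub}/J+a_{\rm spoke}$. All margins are 1. For $S>1$, put $p=(1-1/S)/Q$ and $d=S/(1-p/J)$. Costs are linear, with coefficient 1 for spokes and $\gamma=(1-p)/(1-p/J)$ for hubs.

In $\mathbf A$, the hubs choose 0 and the spokes choose $(S-1)/(QJ)$. The total valuation is $S$, hubs have share $p$, and spokes have share $p/J$. By (1), $F(\mathbf A)=0$, so $\mathbf A$ is an equilibrium.

In $\mathbf B$, the spokes choose 0 and the hubs choose $(S-1)/(Q\gamma)$. This plan has the same cost and satisfies the hypothesis with $\eta=1/Q$. Its total valuation is $1+(S-1)/\gamma$. As $S,J\to\infty$, we have $\gamma\to1-1/Q$, so $(\Psi(\mathbf B)-\Psi(\mathbf A))/d\to\log\frac{Q}{Q-1}$. ∎

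## Appendix F. Proof of Theorem 6

Convexity of $c$ and condition (2) give
$$c(\mathbf A)-c(\underline{\mathbf A})\le\nabla c(\mathbf A)\cdot(\mathbf A-\underline{\mathbf A})\le G(\mathbf A)\cdot(\mathbf A-\underline{\mathbf A}).$$
For $n\in r$, we have $1-p_{mn}\le1-p_r$. Concavity and non-negativity give $\nabla v_r(\mathbf A)\cdot(\mathbf A-\underline{\mathbf A})\le v_r(\mathbf A)$. By (1) and (C.1), the right side above is thus at most
$$\sum_m d_m\sum_{r\in R_m}(1-p_r)\,p_r\le(1-1/Q)\,d.$$
Multiplying by $\rho$ proves the spending bound.

If all paths have $I$ ISPs, total revenue is $\rho Id(1-\ell)$, both in the network and in the routing. Spending at $\mathbf B$ is at least the spending at $\underline{\mathbf A}$. Subtracting the two profits gives the second claim. ∎

## Appendix G. Proof of Theorem 7

Inequalities (B.1), (B.2), (C.2) and (E.1) hold for every feasible $\mathbf A$. Their error terms have the form $F(\mathbf A)\cdot\mathbf Z$, where $\mathbf Z=(\mathbf Y-\mathbf A)^+$ or $\mathbf Z=\mathbf Y-\mathbf A$ for a fixed feasible $\mathbf Y$. It suffices to show that these terms are non-positive on average. The parameter $\tau$ in (C.2) and the plan in (E.1) can be optimized afterwards.

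**Gradient trajectories.** Let $V(t)=\sum_{n,k}z_{nk}(t)^2/(2\beta_{nk})$. For both forms of $\mathbf Z$, and for almost all $t$,
$$\dot V=-\sum_{n,k}z_{nk}\dot a_{nk}/\beta_{nk}.$$
A coordinate that moves freely contributes $-z_{nk}F_{nk}$. A coordinate that is held at an endpoint contributes 0. In that case $z_{nk}F_{nk}\le0$, because $F_{nk}$ points outward and $z_{nk}$ does not. Hence $\dot V\le-F\cdot\mathbf Z$, and
$$\frac1T\int_0^TF(\mathbf A(t))\cdot\mathbf Z(t)\,dt\le\frac{V(0)}{T}.$$
The right side tends to zero. If $\mathbf A(0)=\mathbf Y=\mathbf B$, it equals zero for every $T$.

**Correlated equilibria.** The row $\mathbf z_n$ depends only on ISP $n$'s own recommendation $\mathbf a_n$. For $\epsilon\in(0,1]$, the ISP can therefore deviate to the feasible choice $\mathbf a_n+\epsilon\mathbf z_n$, and this does not raise its expected profit. Divide by $\epsilon\rho_n$ and let $\epsilon\to0$. The support is bounded and $F$ is continuous, so dominated convergence applies. Summing over $n$ gives $\mathbb E[F\cdot\mathbf Z]\le0$. ∎

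## Appendix H. Proof of Theorem 8

### H.1 Competitive baseline

Take two markets, each with demand limit $\delta\ge1$. The first has the paths $\{1\}$ and $\{2\}$, and the second has only $\{1\}$. ISP $n$ has margin 1, valuation $a_n\ge0$ and cost $a_n$. With $S=1+a_1+a_2$, every equilibrium satisfies
$$\frac{\delta(1+a_2)}{S^2}+\frac{\delta}{(1+a_1)^2}\le1,\qquad\frac{\delta(1+a_1)}{S^2}\le1.$$
Adding these gives $S>\delta/2$. If $a_2>0$, the second inequality is tight, which forces $a_1>a_2$. So $a_1\ge a_2$ in any case, and $1+a_1\ge S/2>\delta/4$. Therefore $L<6$.

Now add to the first market a path through a passive ISP, with valuation $2\delta$. This market then contributes less than $1/2$ to $G_1$. In any equilibrium, either $a_1=0$ or $\delta/(1+a_1)^2>1/2$. In both cases, the second market leaves more than $\sqrt{\delta/2}$ unserved. Let $\delta\to\infty$.

### H.2 Unrestricted demand-dependent cost

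ISP 1 chooses $a\in[0,1]$ and earns $(1-a)D_1$. Market 1 has demand limit 1 and the path $\{1\}$, with valuation $\alpha a$. Market 2 has demand limit $4\alpha$ and a path through a passive ISP, with valuation $W\ge1$. In this routing, ISP 1 optimally sets $1+\alpha a=\sqrt{1+\alpha}$. Hence $L^0=(1+\alpha)^{-1/2}+4\alpha/(1+W)$, which can be made arbitrarily small.

Add to market 2 the path $\{1\}$ with constant valuation $W$. ISP 1 now carries at least $4\alpha/3$, so the derivative of its profit is at most $\alpha-4\alpha/3<0$. It chooses $a=0$, and $L\ge1$.

### H.3 Small demand-dependent cost

Let $\mathbf Z=(\mathbf B-\mathbf A)^+$. For every coordinate with $z_{nk}>0$, the first-order conditions of ISP $n$ give
$$\frac{\partial c(\mathbf B)}{\partial a_{nk}}\le G^0_{nk}(\mathbf B),\qquad(1-\varepsilon)\,G_{nk}(\mathbf A)-\frac{\phi_{nk}D_n(\mathbf A)}{\rho_n}\le\frac{\partial c(\mathbf A)}{\partial a_{nk}}.$$
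Multiply by $z_{nk}$ and sum. We have $\sum_k\phi_{nk}z_{nk}\le\varepsilon\rho_n$ and $\sum_nD_n\le Id$. Lemma 1 therefore yields
$$(1-\varepsilon)\sum_m\frac{d_m\Delta_m}{S_m(\mathbf A)^2}\le\sum_m\frac{d_m\Delta_m}{S^0_m(\mathbf B)^2}+\varepsilon Id.$$
The sum on the right is at most $d$. Rearranging and using Lemma 1(a) as in A.2, we get
$$\sum_m d_m\,g\big(S^0_m(\mathbf B),S_m(\mathbf A)\big)\le\frac{\varepsilon(I+1)\,d}{1-\varepsilon}.$$
By B.1, the left side is at least $2s_*\big(L(\mathbf A)-CL^0(\mathbf B)\big)$. Since $2s_*>1$, the claim follows. ∎
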